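# How many terms does a fully separated solution need? Uniform bounds for flows in lognormal random media

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-phase flow with lognormal permeability and approximate the pressure by sums of functions that separate the spatial variable and every random parameter. We show that $\exp(C\log^3(1/\epsilon))$ terms give root mean square accuracy $\epsilon$. The constant depends on the pointwise variance of the log permeability, but not on the number of parameters, the correlation length, the smoothness or the contrast of the medium. If the absolute values of the expansion functions have a bounded sum, then $\exp(C\log^2(1/\epsilon))$ terms suffice. We construct three-dimensional media for which this order is necessary, so no algebraic rate holds uniformly. Finally, we show that greedy energy minimization does not attain these bounds: it needs a number of terms at least proportional to the number of correlation cells.

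## 1. Introduction

Bayesian inversion for subsurface flow evaluates a forward model at many values of a high-dimensional parameter. It is therefore useful to replace the forward model by an explicit formula. *Our aim* is to determine how long a fully separated formula has to be when almost nothing is assumed about the medium.

We work with the flow equation

$$-\nabla\cdot(\kappa(x,\mu)\nabla u)=f\ \text{ in }\Omega,\qquad u|_{\partial\Omega}=0,\tag{1}$$

where $\log\kappa$ is affine in a standard Gaussian vector $\mu=(\theta_1,\dots,\theta_{N_2})$. Yang, Guha, Efendiev and Mallick [1] base their sampling and variational methods on the representation

$$\tilde u(x,\mu)=\sum_{i=1}^{N_1}\Big(\prod_{j=1}^{N_2}a_{i,j}(\theta_j)\Big)v_i(x).\tag{2}$$

They compute the terms by greedy energy minimization, and they raise $N_1$ from 10 to 50 when $N_2$ goes from 10 to 30. We ask whether $N_1$ has to grow with $N_2$ at all.

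The convergence theorem in [1], which follows [2], gives no rate. A recent analysis of a related method, for uniformly coercive problems, is in [3]. Known dimension-independent rates for lognormal media rest on decay of the functions $\phi_j$ that multiply the $\theta_j$. Bachmayr, Cohen, DeVore and Migliorati [4] obtain the Hermite rate $N_1^{-1/q}$, in mean square $H_0^1$ norm, when $\sum_j\rho_j|\phi_j|$ is bounded and $(1/\rho_j)\in\ell^q$. Low-rank and sparse formats are compared in [5]. When many parameters are equally important, the constants in sparse approximation deteriorate and separating space from the parameters can require large ranks; see [6]. Homogenization [7] treats stationary fields with short correlation length. We know of no earlier bound on $N_1$ that holds for all covariances.

Our proofs borrow several ideas. Rossignol [8] showed that effective resistances with independent, uniformly elliptic weights are concentrated on low Walsh levels, uniformly in the graph. Our variance estimate uses a Gaussian statement of this kind. We obtain Hermite tails from parametric derivatives as in [4]. Selecting directions from an averaged sensitivity matrix is standard in dimension reduction [9], and selecting them adaptively follows the influential-variable scheme of Aaronson and Ambainis [10]. The passage from adaptive measurements to short expansions adapts the Fourier bounds for decision trees (see [11]) and uses Maurey's sampling argument [12]. The lower bound uses the chain of Fourier matrices from [13, 14] and thin conducting fibres as in [15].

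The contributions are: 1) a bound on $N_1$ that is uniform over all lognormal media of bounded pointwise variance; 2) the sharp worst-case order of $\log N_1$ in the limiting case $\rho_j=1$ of [4], with the error measured in $L^2$; 3) a proof that energy minimization does not attain these bounds; and 4) a corresponding uniform estimate for the posterior.

## 2. Outline of the paper

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $f\in L^2(\Omega)$, and let

$$\kappa=\kappa_0e^{Y},\qquad Y(x,\mu)=\mu\cdot\phi(x),\qquad \phi=(\phi_1,\dots,\phi_{N_2}).$$

Here $N_2$ is finite, the $\phi_j$ are measurable, and $1\le\kappa_0\in L^\infty(\Omega)$. We use one of the conditions

$$\text{(A)}\quad \sum_j\phi_j(x)^2\le\sigma^2,\qquad\qquad \text{(B)}\quad\sum_j|\phi_j(x)|\le\sigma$$

for almost every $x$. Condition (A) holds for every Karhunen–Loève truncation of every centered Gaussian field with pointwise variance at most $\sigma^2$. Condition (B) implies (A). It covers any number of independent inclusions of any shape.

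We write $\|\cdot\|$ for the norm of $L^2(\Omega)$ and $\|\cdot\|_p$ for the $L^p$ norm under the Gaussian prior. The Euclidean or Hilbert–Schmidt norm is $|\cdot|$. The symbols $\nabla$ and $D$ denote differentiation in $x$ and in $\mu$, and $\partial_j=\partial/\partial\theta_j$. In the upper bounds, the constants $c,C$ depend only on $\sigma$, $\Omega$ and a bound for $\|f\|$.

Let $N_1(\epsilon)$ be the least number of terms in (2), with square integrable $a_{i,j}$ and $v_i\in H_0^1(\Omega)$, for which

$$\big(E\|u-\tilde u\|^2\big)^{1/2}\le\epsilon .$$

Section 3 describes the construction. Section 4 states the theorems and their consequence for the posterior. The proofs are in the Appendix.

## 3. Forward solution in separable form

### 3.1 Hermite truncation of the compliance

Set

$$g=\kappa^{1/2}\nabla u,\qquad J=J_f=\int_\Omega fu=\|g\|^2 .$$

Every pressure average is a difference of two such compliances:

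$$\int_\Omega\ell u=\tfrac14(J_{f+\ell}-J_{f-\ell}).\tag{3}$$

We therefore approximate $J$ first.

Let $H_\nu$ be the orthonormal product Hermite polynomials. In case (A), let $\Lambda$ be the set of multi-indices of total degree at most $n$. In case (B), require in addition that at most $s$ entries be nonzero. Let $\mathcal P_\Lambda$ be the corresponding orthogonal projection.

**Proposition 1.** *The error $\|J-\mathcal P_\Lambda J\|_2$ is at most $Ce^{-c\sqrt n}$ in case (A), and at most $C(e^{-c\sqrt n}+e^{-cs})$ in case (B).*

The size of $\Lambda$ still depends on $N_2$. The next two steps remove this dependence.

### 3.2 Choosing the directions

Define

$$\omega(x,\mu)=\sum_{0\le r\le2\sigma^2}|D^rg(x,\mu)|^2,\qquad m(x)=E\omega(x,\mu).$$

The main estimate says that $J$ can fluctuate only if a single direction in parameter space carries a substantial weight.

**Proposition 2.** *Assume (A), and let $\kappa_0$ be bounded above and below by arbitrary positive constants. Let $\lambda$ be the largest eigenvalue of $\int_\Omega\phi\phi^\top m$. Then*

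$$\operatorname{Var}J\le(1+e^4\sigma^2)\,\lambda\int_\Omega m .$$

Put $S=\phi\phi^\top$ in case (A) and $S=\sigma\operatorname{diag}(|\phi_j|)$ in case (B). In both cases $S\succeq\phi\phi^\top$ and $\operatorname{tr}S\le\sigma^2$. Let $\mathsf M(\mu)=\int_\Omega S\omega$, and fix $1\le K\le N_2$.

**Algorithm 1 (adaptive measurements).** For $i=0,\dots,K-1$:

1. Choose a unit vector $\xi_{i+1}\perp\xi_1,\dots,\xi_i$ that maximizes $\xi^\top E[\mathsf M\mid y_1,\dots,y_i]\,\xi$.
2. Set $y_{i+1}=\xi_{i+1}\cdot\mu$.

Ties are broken by a measurable rule. In case (B) the matrix is diagonal, and we choose coordinate vectors.

**Proposition 3.** $\ \|J-E[J\mid y_1,\dots,y_K]\|_2\le CK^{-1/2}$.

### 3.3 From measurements to separated terms

Let $\Lambda_K$ consist of the indices in $\Lambda$ supported on the first $K$ positions.

**Proposition 4.** *Let $F$ be a square integrable function of $y_1,\dots,y_K$, and let $\eta>0$. Then $\mathcal P_\Lambda F$ is within $L^2$ distance $2\eta$ of a sum of at most*

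$$\#\Lambda_K\,\big\lceil\#\Lambda_K\,\|F\|_2^2\,\eta^{-2}\big\rceil$$

*products $\prod_ja_j(\theta_j)$. The products can be taken to be multiples of exponentials $e^{\zeta\cdot\mu}$ in case (A), and of Hermite polynomials $H_\nu$ in case (B).*

## 4. Some convergence analysis

### 4.1 The number of terms in the forward problem

**Theorem 1.** *For $0<\epsilon<1/2$,*

$$N_1(\epsilon)\le\exp\big(C\log^3(1/\epsilon)\big)\ \text{ under (A)},\qquad N_1(\epsilon)\le\exp\big(C\log^2(1/\epsilon)\big)\ \text{ under (B)}.$$

*The constant is independent of $N_2$, $\phi$ and $\kappa_0$.*

The second bound is optimal up to the constant, already for flow between two wells.

**Theorem 2.** *Let $\Omega=(0,1)^3$ and $\sigma>0$. Let $B_\pm\subset\Omega$ be disjoint closed balls of equal radius, and let $f=(1_{B_+}-1_{B_-})/\operatorname{vol}B_+$. There is $c>0$ with the following property. For every sufficiently small $\epsilon$, there are a bounded $\kappa_0\ge1$ and disjoint sets $\Omega_1,\dots,\Omega_{N_2}$ such that, for $\phi_j=\sigma1_{\Omega_j}$,*

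$$N_1(\epsilon)\ge\exp\big(c\log^2(1/\epsilon)\big).$$

Theorems 1 and 2 are proved in Appendices A and B.

### 4.2 Greedy energy minimization

Define

$$\|w\|_\kappa^2=E\int_\Omega\kappa|\nabla w|^2,\qquad \mathcal E(w)=\tfrac12\|w\|_\kappa^2-E\int_\Omega fw .$$

Let $\bar u$ solve (1) with the coefficient $\bar\kappa=E\kappa$.

Consider the forward algorithm of [1], with its parameter integrals taken under the Gaussian prior. It starts from $a_{1,j}=1$, so its first spatial solve returns $\bar u$. No later solve increases $\mathcal E$. Its outputs therefore satisfy $\mathcal E(w)\le\mathcal E(\bar u)$, whatever the stopping tolerances.

**Theorem 3.** *Let $\kappa_0=1$, and let $Y$ be the $N_2$-term Karhunen–Loève expansion for the covariance*

$$\sigma^2\exp\big(-|x-x'|^2/(2l_0^2)\big),\qquad \sigma>0,\quad 0<l_0\le1.$$

*Assume that $f\ne0$ and that $\nabla(-\Delta)^{-1}f$ is bounded. There is $c>0$, independent of $l_0$, such that the following holds for all $N_2$ that are large enough in terms of $l_0$. If $w=\sum_{i\le N_1}a_i(\mu)v_i(x)$ has terms of finite energy and*

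$$\mathcal E(w)\le\mathcal E(\bar u),\qquad 1\le N_1\le c\,l_0^{-d},$$

*then $(E\|u-w\|^2)^{1/2}\ge c$.*

The proof is in Appendix C. This is the covariance family used in [1]. As $l_0\to0$, the greedy method needs at least of order $l_0^{-d}$ terms to reach a fixed small error, while Theorem 1 gives the same error with a bounded number of terms.

### 4.3 Approximation of the posterior

Suppose we observe $u(x_k,\mu)$, $k=1,\dots,M$, with independent $\mathcal N(0,\sigma_y^2)$ errors. The locations are independent of one another and of $\mu$, with density at most $p_{\max}$. Let $\Pi$ be the posterior of $\mu$, and let $\tilde\Pi$ be the posterior obtained with $\tilde u$ in place of $u$.

**Corollary.** *For the approximation in Theorem 1, averaged over the prior and the data,*

$$E\,KL(\Pi,\tilde\Pi)\le\frac{Mp_{\max}\epsilon^2}{2\sigma_y^2}.$$

*Proof.* We use the usual comparison of Gaussian likelihoods (cf. [16]). The two joint laws of parameter and data have divergence $(2\sigma_y^2)^{-1}\sum_kE(u-\tilde u)^2(x_k,\mu)$. By the chain rule, this dominates the mean divergence of the posteriors. ∎

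## 5. Discussion

At a fixed accuracy, neither the number of parameters nor the fine structure of the medium forces the representation (2) to grow. For short correlation lengths, the growth in the greedy method comes from the energy criterion.

Some questions remain. Under (A), we have only shown that the optimal power of $\log(1/\epsilon)$ lies between 2 and 3. Theorem 2 uses three dimensions and unrestricted contrast, so better rates may hold in the plane or for $\kappa_0=1$. Theorem 1 bounds the length of the representation and does not bound the cost of computing it.

## Appendix A. Proof of the upper bounds

Let $F_0=\nabla(-\Delta)^{-1}f$. Since $J=\int F_0\cdot\nabla u$, Cauchy–Schwarz gives $J\le\int e^{-Y}|F_0|^2$. Minkowski's inequality then gives

$$\|J\|_2\le C.\tag{4}$$

Let $P$ be the orthogonal projection of $L^2(\Omega;\mathbb R^d)$ onto $\kappa^{1/2}\nabla H_0^1$. For an ordered tuple $\mathbf j=(j_1,\dots,j_r)$ with $r\ge1$, differentiation of the weak form gives

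$$\kappa^{1/2}\nabla\partial_{\mathbf j}u=-P\sum_{I\subsetneq\{1,\dots,r\}}\Big(\prod_{i\notin I}\phi_{j_i}\Big)\kappa^{1/2}\nabla\partial_{\mathbf j_I}u.\tag{5}$$

Put $U_r=\|\kappa^{1/2}\nabla D^ru\|$. By (A), $U_r\le\sum_{t<r}\binom rt\sigma^{r-t}U_t$. Since $e^{1/2}-1<1$, induction yields $U_r\le r!(2\sigma)^r\|g\|$. Leibniz' rule and the identity $\partial_{\mathbf j}J=\langle g,\kappa^{1/2}\nabla\partial_{\mathbf j}u\rangle$ now give

$$\|D^rg\|\le e^{1/4}r!(2\sigma)^r\|g\|,\qquad |D^rJ|\le r!(2\sigma)^rJ.\tag{6}$$

These quantities grow at most exponentially in $|\mu|$, which justifies Gaussian integration by parts.

For a scalar or matrix function $G$, let $G_k$ be its Hermite component of degree $k$. We use the standard identities

$$E|D^rG|^2=\sum_kk(k-1)\cdots(k-r+1)\,E|G_k|^2,\qquad E|G_k|^2=\frac{|ED^kG|^2}{k!}.\tag{7}$$

### Proof of Proposition 1

We may assume $\sigma\ge1$. Take $r=\lfloor\sqrt n/(6\sigma)\rfloor$. By (4), (6) and (7),

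$$\sum_{k>n}\|J_k\|_2^2\le C(2\sigma r)^{2r}(n/2)^{-r}\le C4^{-r}.$$

Now assume (B), and let $\rho=1/(4\sigma)$. For complex $z$ with $\max_j|z_j|\le\rho$, we have $\operatorname{Re}\kappa(\mu+z)\ge\kappa(\mu)/2$. By Lax–Milgram, $J(\mu+z)$ is holomorphic in $z$ and has modulus at most $2J(\mu)$. Parseval's identity on the torus $|z_j|=\rho$, restricted to the multilinear terms, gives

$$\sum_{I\subset\{1,\dots,N_2\}}\rho^{2\#I}|\partial_IJ(\mu)|^2\le4J(\mu)^2 .$$

Taking expectations, we obtain

$$\sum_\nu\prod_j(1+\rho^2\nu_j)\,(E[JH_\nu])^2\le C.$$

Hence the indices with more than $s$ nonzero entries contribute at most $C(1+\rho^2)^{-s}$ to $\|J\|_2^2$. ∎

### Proof of Proposition 2

Let $R=\mathrm{Id}-2P$, which is an isometry. From (5),

$$\partial_jg=\tfrac12R(\phi_jg),\qquad\partial_jJ=-\int\phi_j|g|^2,\qquad\partial_j\partial_kJ=-\langle\phi_jg,R(\phi_kg)\rangle .$$

Define $Q=\int\phi\phi^\top|g|^2$. Then $\partial_kQ_{ij}=\langle\phi_i\phi_jg,R(\phi_kg)\rangle$. We first prove the pointwise bounds

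$$|D^2J|\le|Q|,\qquad |DQ|\le\sigma|Q|.\tag{8}$$

Define operators into $L^2(\Omega;\mathbb R^d)$ by $X_1e_j=\phi_jg$ and $X_2(e_i\otimes e_j)=\phi_i\phi_jg$. Put $\Gamma(x,x')=\phi(x)\cdot\phi(x')$. The operator $X_aX_a^*$ has kernel $\Gamma(x,x')^ag(x)g(x')^\top$, so its factor $X_a$ has Schatten norm given by

$$\|X_a\|_{S_4}^4=\iint\Gamma(x,x')^{2a}|g(x)|^2|g(x')|^2,\qquad a=1,2 .$$

This equals $|Q|^2$ for $a=1$, and is at most $\sigma^4|Q|^2$ for $a=2$. Since $D^2J=-X_1^*RX_1$ and $DQ=X_2^*RX_1$, Hölder's inequality for Schatten norms proves (8).

By (7) and (8), $\sum_kkE|Q_k|^2\le\sigma^2E|Q|^2$. The degrees $k\le2\sigma^2$ therefore carry at least half of $E|Q|^2$.

For these $k$, Leibniz' rule shows that $\tau_k(x)=ED^k(|g(x)|^2)$ satisfies $|\tau_k|\le2^km$. With $\bar Q=\int\phi\phi^\top m$, it follows that

$$|ED^kQ|^2=\iint\Gamma^2\,\tau_k(x)\cdot\tau_k(x')\le4^k\iint\Gamma^2\,m(x)m(x')=4^k|\bar Q|^2 .$$

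Divide by $k!$ and sum over $k\le2\sigma^2$. Since $|\bar Q|^2\le\lambda\operatorname{tr}\bar Q$,

$$E|Q|^2\le2e^4|\bar Q|^2\le2e^4\sigma^2\lambda\int m .$$

Cauchy–Schwarz also gives $(\xi\cdot EDJ)^2\le(\xi^\top\bar Q\xi)\int m$ for every $\xi$. Finally, (7) implies $\operatorname{Var}J\le|EDJ|^2+\frac12E|D^2J|^2$. These estimates and (8) prove the proposition. ∎

### Proof of Proposition 3

Write $E_i$ for expectation given $y_1,\dots,y_i$. By induction, the $y_i$ are independent standard Gaussians. Given the first $i$ of them, the component of $\mu$ orthogonal to $\xi_1,\dots,\xi_i$ is standard Gaussian on that complement.

Conditionally, we thus have another medium satisfying (A). The known part of $Y$ is absorbed into $\kappa_0$, and $\phi$ is projected onto the complement. Restricting derivatives to the complement can only decrease $\omega$.

Let $W=\int\omega$, so that $\|W\|_2\le C$ by (4) and (6). Proposition 2 and the choice of $\xi_{i+1}$ give

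$$E_i(J-E_iJ)^2\le C\,\big(\xi_{i+1}^\top(E_i\mathsf M)\xi_{i+1}\big)\,E_iW .$$

Both $\xi_{i+1}$ and $E_iW$ are determined by $y_1,\dots,y_i$. Take expectations and sum over $i<K$. The errors $\|J-E_iJ\|_2$ are nonincreasing and the $\xi_i$ are orthonormal, so

$$K\|J-E_KJ\|_2^2\le C\,E\Big[\operatorname{tr}\mathsf M\,\max_iE_iW\Big]\le2C\sigma^2\|W\|_2^2 .$$

The last step uses $\operatorname{tr}\mathsf M\le\sigma^2W$ and Doob's maximal inequality. ∎

### Proof of Proposition 4

Let primes denote an independent run of Algorithm 1. Then

$$\mathcal P_\Lambda F(\mu)=E'\Big[F(y')\sum_{\nu\in\Lambda}H_\nu(\mu')H_\nu(\mu)\Big].$$

The kernel is invariant under a simultaneous orthogonal change of $\mu$ and $\mu'$ in case (A), and under a simultaneous permutation in case (B).

Given $y'$, complete $\xi_1',\dots,\xi_K'$ to an orthonormal basis, using coordinate vectors in case (B), and write the kernel in that basis. The remaining coordinates of $\mu'$ are conditionally standard Gaussian, so every term involving them has conditional mean zero. Hence $\mathcal P_\Lambda F=E'Z$, where

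$$Z(\mu)=F(y')\sum_{\nu\in\Lambda_K}H_\nu(y')\,H_\nu(\xi_1'\cdot\mu,\dots,\xi_K'\cdot\mu).$$

Orthonormality and Cauchy–Schwarz give $\alpha:=E'\|Z\|_2\le\|F\|_2(\#\Lambda_K)^{1/2}$. We may assume $\alpha>0$.

Draw $T$ independent samples from the law of $Z$ weighted by $\|Z\|_2/\alpha$, and average the functions $\alpha Z/\|Z\|_2$. The average has mean $\mathcal P_\Lambda F$ and mean square error at most $\alpha^2/T$. For $T=\lceil\#\Lambda_K\|F\|_2^2\eta^{-2}\rceil$, some outcome therefore has error at most $\eta$.

In case (B), each sample is already a sum of $\#\Lambda_K$ separated terms. In case (A), each sample is a polynomial of degree at most $n$ in $K$ fixed linear forms $z_i=\xi_i'\cdot\mu$. Replace $z_i$ by $(e^{tz_i}-1)/t$. The result converges to the polynomial in $L^2$ as $t\to0$. It is a linear combination of the $\#\Lambda_K$ functions $\exp(t\sum_i\nu_iz_i)$, $\nu\in\Lambda_K$, and each of these is a product over the original coordinates $\theta_j$. ∎

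### Proof of Theorem 1

Given $\eta<1/2$, take

$$K=\min(N_2,\lceil\eta^{-2}\rceil),\qquad n=\lceil C\log^2(1/\eta)\rceil,\qquad s=\lceil C\log(1/\eta)\rceil .$$

Let $F=E_KJ$, which equals $J$ if $K=N_2$. Propositions 1 and 3 give $\|J-\mathcal P_\Lambda F\|_2\le C\eta$.

We have $\#\Lambda_K\le(K+1)^n$ in case (A) and $\#\Lambda_K\le(Kn+1)^s$ in case (B). By Proposition 4, $J$ is within $C\eta$ of a sum of $\exp(C\log^a(1/\eta))$ separated terms, where $a=3$ in case (A) and $a=2$ in case (B). By (3), the same holds for $\int\ell u$ whenever $\|\ell\|\le1$.

Extend $u$ by zero, and let $u_h$ be its projection onto the functions that are constant on the cubes of a grid of side $h\le1$. Put $q=2d/(d+1)$. The Sobolev–Poincaré inequality on each cube, followed by Hölder's inequality, gives

$$E\|u-u_h\|^2\le Ch\,E\|\nabla u\|_{L^q(\Omega)}^2\le Ch\,E\big[\|e^{-Y}\|_{L^d(\Omega)}J\big]\le Ch .$$

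Choose $h=c\epsilon^2$. Then $u_h$ has $L\le C\epsilon^{-2d}$ coefficients in the orthonormal basis of normalized indicators. Approximate each coefficient with $\eta=c\epsilon/\sqrt L$. The total error is at most $\epsilon/2$, and the number of terms is at most $\exp(C\log^a(1/\epsilon))$. By density, the spatial factors can be replaced by functions in $H_0^1(\Omega)$. ∎

## Appendix B. Proof of Theorem 2

We first realize certain matrix functions as compliances, and then choose one of large rank.

Let $c_0>0$ be the minimum of $\|\nabla v\|^2$ over the $v\in H_0^1(\Omega)$ that are constant on each of $B_\pm$ with $v|_{B_+}-v|_{B_-}=1$. The minimizer $v_0$ is bounded, by truncation.

**Proposition 5.** *Let $z_1,\dots,z_I\in\mathbb Z^n\setminus\{0\}$, with $z_l=e_l$ for $l\le n$. Suppose that each weight $w_i(\mu)$ is a positive constant or a positive multiple of $1+\tanh(\sigma\theta_j/2)$ for some $j$. Put*

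$$\mathcal C(\mu)=\min\Big\{\sum_iw_i(z_i\cdot\xi)^2:\ \xi\in\mathbb R^n,\ \xi_1=1\Big\}.$$

*Then $(c_0+\mathcal C)^{-1}$ is an $L^2$ limit of compliances of media of the form in Theorem 2.*

### Proof of Proposition 5

We take limits at fixed $\mu$. The networks and media that we construct do not depend on its value.

*A network.* In the integer box $\{0,\dots,L^2\}\times\{0,\dots,L\}^{n-1}$, let $\mathsf E_i$ be the set of pairs $(p,p+z_i)$. Define

$$\mathcal C_L=\min_U\sum_i\frac{w_i}{\#\mathsf E_i}\sum_{\mathsf E_i}\big(U(p+z_i)-U(p)\big)^2,$$

where $U=p_1$ on the faces $p_1=0$ and $p_1=L^2$. This is the effective conductance between these faces when each edge in $\mathsf E_i$ has conductance $L^4w_i/\#\mathsf E_i$. We claim that $\mathcal C_L\to\mathcal C$.

For the upper bound, use

$$U=p_1+\min\Big(1,\frac{p_1}L,\frac{L^2-p_1}L\Big)\sum_{l\ge2}\xi_lp_l .$$

Its increments are bounded uniformly in $L$. They equal $z_i\cdot\xi$ on all but a fraction $O(1/L)$ of $\mathsf E_i$.

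For the lower bound, take a minimizer. Its mean square increments are bounded. Let $\xi_l$ be its mean increment over $\mathsf E_l$, for $l\le n$. Telescoping gives $\xi_1=1$.

Write $z_i$ as a fixed path of unit steps, monotone in each coordinate. As $(p,p+z_i)$ ranges over $\mathsf E_i$, each step ranges over all but a fraction $O(1/L)$ of some $\mathsf E_l$. By Cauchy–Schwarz, the mean increment over $\mathsf E_i$ is $z_i\cdot\xi+O(L^{-1/2})$. Jensen's inequality proves the claim.

Collapse each of the two faces to a terminal, delete loops, and split every edge into two edges in series. Conductances $2$ and $2e^{\sigma\theta_j}$ in series give $1+\tanh(\sigma\theta_j/2)$. We thus obtain a simple graph with effective conductance $\mathcal C_L$, in which each edge has conductance $c_e$ or $c_ee^{\sigma\theta_j}$, with $c_e>0$ constant.

*A medium.* Place the terminals at the centres of $B_\pm$. Place the other vertices in general position near the midpoint of the two centres. The straight edges then meet only at common endpoints, and only edges incident to a terminal meet its ball. Let $l_e$ be the length of $e$ outside $B_\pm$.

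Surround each nonterminal vertex by a ball of radius $r$. Let $T_e$ be the cylinder of radius $r^2$ about $e$, with all the balls, including $B_\pm$, removed. For small $r$ these tubes are disjoint. Set

$$\kappa_0=t\ \text{ on the balls},\qquad\kappa_0=\frac{c_el_e}{\pi r^4}\ \text{ on }T_e,\qquad\kappa_0=1\ \text{ elsewhere}.$$

Let $\Omega_j$ be the union of the tubes whose edges depend on $\theta_j$.

We have $1/J=\min\{\int\kappa|\nabla v|^2:v\in H_0^1,\ \int fv=1\}$. As $t\to\infty$, weak compactness shows that this increases to the minimum $\mathcal C^r$ over those admissible $v$ that are constant on every ball. We claim that $\mathcal C^r\to c_0+\mathcal C_L$ as $r\to0$.

For such $v$,

$$\int\kappa|\nabla v|^2=\int|\nabla v|^2+\sum_e\int_{T_e}(\kappa-1)|\nabla v|^2 .$$

The first term is at least $c_0$. Let $\delta_ev$ be the difference of $v$ between the end balls of $e$. Cauchy–Schwarz along lines parallel to $e$ gives

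$$\int_{T_e}|\nabla v|^2\ge\frac{\pi r^4(\delta_ev)^2}{l_e+O(r)}.$$

Hence $\liminf\mathcal C^r\ge c_0+\mathcal C_L$.

For the converse, take the optimal network potential whose terminal values agree with those of $v_0$. Given a small $\eta>0$, extend it to a Lipschitz function $U$ on $\Omega$ that is constant within distance $\eta$ of each nonterminal vertex and of $B_\pm$. Near each segment, let $U$ depend only on the axial coordinate, with slope at most $(1+O(\eta))|\delta_eU|/l_e$.

Segments have zero capacity in $\mathbb R^3$. There are therefore cutoffs $\chi\in C_c^\infty(\Omega;[0,1])$ that equal one near the segments and have arbitrarily small $H^1$ norm. Choose one for which $\|\nabla(\chi(U-v_0))\|\le\eta$. For small $r$, the function $v_0+\chi(U-v_0)$ is admissible and has energy at most $c_0+\mathcal C_L+O(\eta)+o(1)$. This proves the claim.

All these compliances are bounded by $Ce^{\sigma\max_j|\theta_j|}$, and the number of parameters is fixed. Dominated convergence applies successively as $t\to\infty$, $r\to0$ and $L\to\infty$. ∎

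### A matrix function of large rank

Let $s\ge2$ and $N=4^s$. For $j,k\in\mathbb F_2^{2s}$, put $\mathsf H_{jk}=2^{-s}(-1)^{j\cdot k}$. This is a symmetric orthogonal $N\times N$ matrix.

Use coordinate vectors $e_{t,j}$ and parameters $\theta_{t,j}$, where the layer $t=1,\dots,2s$ is taken modulo $2s$. Let $e=e_{1,0}$ be the first coordinate vector. Define

$$a^\pm_{t,j}=e_{t,j}\pm\sum_k\mathsf H_{jk}e_{t+1,k},\qquad b_{t,j}=\tanh(\sigma\theta_{t,j}/2),\qquad\mathsf B=\sum_{t,j}b_{t,j}\,a^+_{t,j}a^{+\top}_{t,j}.$$

Since $\sum(a^+a^{+\top}+a^-a^{-\top})=4\,\mathrm{Id}$, the operator norm of $\mathsf B$ is at most 4. Thus

$$G_\delta=e^\top(\mathrm{Id}+\delta\mathsf B)^{-1}e$$

is holomorphic in $\delta$, with $|G_\delta|\le2$, on $|\delta|\le1/8$. Moreover,

$$\mathrm{Id}+\delta\mathsf B=(1-4\delta)\,\mathrm{Id}+\delta\sum_{t,j}\big[(1+b_{t,j})a^+_{t,j}a^{+\top}_{t,j}+a^-_{t,j}a^{-\top}_{t,j}\big].$$

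The vectors $2^sa^\pm_{t,j}$ are integral. For $0<\delta\le1/16$, the matrix $2c_0(\mathrm{Id}+\delta\mathsf B)-c_0ee^\top$ therefore has the form $\sum_iw_iz_iz_i^\top$ of Proposition 5, and $c_0+\mathcal C=2c_0/G_\delta$. Hence $G_\delta/(2c_0)$ is an $L^2$ limit of compliances.

*A test function.* Let $\beta=\|b_{t,j}\|_2\in(0,1)$, and set

$$\mathsf T(\mathbf j)=1_{j_1=0}\,\mathsf H_{j_1j_2}\mathsf H_{j_2j_3}\cdots\mathsf H_{j_{2s}j_1},\qquad h=\sum_{\mathbf j}\mathsf T(\mathbf j)\prod_{t=1}^{2s}\frac{b_{t,j_t}}\beta .$$

The products are orthonormal, so $\|h\|_2^2=\sum\mathsf T(\mathbf j)^2=1/N$.

Regard $h$ as a kernel between the parameters of the odd layers and those of the even layers. Its singular values are those of $\mathsf T$, with rows indexed by $(j_3,j_5,\dots,j_{2s-1})$. With $j_1=j_{2s+1}=0$, such a row is

$$\bigotimes_{i=1}^s\Big(N^{-1}(-1)^{k\cdot(j_{2i-1}+j_{2i+1})}\Big)_k .$$

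The consecutive sums determine the row index, so distinct rows are orthogonal. Each row has norm $N^{-s/2}=2^{-s^2}$.

A sum $\tilde G$ of $N_1$ fully separated terms is a kernel of rank at most $N_1$. Its trace norm is at most $N_1^{1/2}\|\tilde G\|_2$, and so

$$|E\tilde Gh|\le2^{-s^2}N_1^{1/2}\|\tilde G\|_2.\tag{9}$$

*The correlation with $G_\delta$.* Put $\Psi(\delta)=\frac12E[G_\delta h]$, so that $|\Psi|\le1$ on $|\delta|\le1/8$. Its coefficient of $\delta^{2s}$ is $\frac12E[(e^\top\mathsf B^{2s}e)h]$.

The $b_{t,j}$ are independent and symmetric, so a word in $\mathsf B^{2s}$ contributes only if it visits every layer exactly once. Vectors from distinct nonadjacent layers are orthogonal, and only the layers $1$ and $2s$ meet $e$. The only possible orders are therefore $1,\dots,2s$ and its reverse. Each has coefficient $\mathsf T(\mathbf j)$. The Taylor coefficient thus equals $\beta^{2s}/N$, and Cauchy's estimate gives

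$$\max_{|\delta|=1/16}|\Psi|\ge(\beta/32)^{2s}.$$

By the two-constants theorem, there is an absolute $\tau\in(0,1)$ such that

$$\max_{|\delta|=1/16}|\Psi|\le\Big(\max_{[1/32,1/16]}|\Psi|\Big)^\tau .$$

Hence $|EG_\delta h|\ge2e^{-c_1s}$ for some real $\delta\in[1/32,1/16]$, where $c_1$ depends only on $\sigma$.

*Conclusion.* Given a small $\epsilon$, take the largest $s$ with $2c_0\|f\|\epsilon\le e^{-c_1s}/2$. Choose $\delta$ as above, and choose a medium with $\|2c_0J-G_\delta\|_2\le e^{-c_1s}/2$.

Suppose that $\tilde u$ has $N_1$ terms and error at most $\epsilon$. Then $\tilde G=2c_0\int f\tilde u$ satisfies $\|\tilde G-G_\delta\|_2\le e^{-c_1s}$. Consequently $\|\tilde G\|_2\le3$ and $|E\tilde Gh|\ge e^{-c_1s}$. By (9),

$$N_1\ge\tfrac19\,4^{s^2}e^{-2c_1s}.$$

Since $s\ge c\log(1/\epsilon)$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

For $z$ of finite energy, put $r_z(x)=E[(\kappa-\bar\kappa)\nabla z]$. Cauchy–Schwarz and the weak equations for $u$ and $\bar u$ give

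$$\|r_z\|\le C\|z\|_\kappa,\qquad\langle u-\bar u,z\rangle_\kappa=-\int\nabla\bar u\cdot r_z,\qquad E\int f(u-\bar u)=\|u-\bar u\|_\kappa^2.\tag{10}$$

Let $u_0=e^{-\sigma^2/2}(-\Delta)^{-1}f$. As $N_2\to\infty$, $\bar\kappa$ increases to $e^{\sigma^2/2}$, and so $\bar u\to u_0$ in $H_0^1$.

*Short sums of low energy stay near $\bar u$.* By Young's inequality, the largest covariance eigenvalue satisfies $\lambda_1\le Cl_0^d$. For $\psi\in L^2(\Omega)$ and $X=\int\psi\kappa$, we have $|DX|^2\le\lambda_1\|\psi\kappa\|^2$. The Gaussian Poincaré inequality in $L^4$ gives

$$\|X-EX\|_4\le C\|DX\|_4\le C\lambda_1^{1/2}\|\psi\| .$$

By duality, the operator $(Ta)(x)=E[(\kappa(x)-\bar\kappa(x))a]$ satisfies $\|Ta\|\le C\lambda_1^{1/2}\|a\|_{4/3}$. Hölder's inequality gives $\|a\|_{4/3}\le C\|\kappa(x)^{1/2}a\|_2$ for every $x$. In particular, the factors $a_i$ of the nonzero terms of $w$ belong to $L^{4/3}$.

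Let $\mathcal A$ be the span of these factors and the constant $1$. Let $\chi_1,\dots,\chi_k$ be an orthonormal basis of $T\mathcal A$, so that $k\le N_1+1$. For $a\in\mathcal A$,

$$|Ta(x)|\le\|Ta\|\Big(\sum_i\chi_i(x)^2\Big)^{1/2}.$$

Apply this at each $x$ to the components of $\nabla z(x,\cdot)$, where $z=w-\bar u$. We obtain

$$|r_z(x)|\le C\lambda_1^{1/2}\Big(\sum_i\chi_i(x)^2\Big)^{1/2}\big(E\kappa(x)|\nabla z(x)|^2\big)^{1/2},$$

and hence $\int|r_z|\le C(N_1l_0^d)^{1/2}\|z\|_\kappa$.

The hypothesis $\mathcal E(w)\le\mathcal E(\bar u)$ says that $\frac12\|z\|_\kappa^2\le\langle u-\bar u,z\rangle_\kappa$. Using (10) and the boundedness of $\nabla u_0$, we conclude that

$$\|w-\bar u\|_\kappa\le C(N_1l_0^d)^{1/2}+C\|\nabla(\bar u-u_0)\|.\tag{11}$$

*The solution stays away from $\bar u$.* Fix $b\in C_c^\infty(\Omega;\mathbb R^d)$ with $\int b\cdot\nabla u_0>0$, and now take $z=l_0^2\,b\cdot\nabla Y$. Since $z$ is linear in $\mu$, Gaussian integration by parts and Cauchy–Schwarz give

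$$r_z=\bar\kappa\,E[Y\nabla z],\qquad\|z\|_\kappa^2\le CE\|\nabla z\|^2 .$$

The untruncated field $Y_\infty$ satisfies $E[Y_\infty\nabla Y_\infty]=0$ and $E[Y_\infty\nabla^2Y_\infty]=-\sigma^2l_0^{-2}\,\mathrm{Id}$. Its first and second derivatives have variances $O(l_0^{-2})$ and $O(l_0^{-4})$.

The truncations are conditional expectations of $Y_\infty$, so they converge to it in mean square in $H^2(\Omega)$. As $N_2\to\infty$, (10) therefore gives

$$\langle u-\bar u,z\rangle_\kappa\to\sigma^2e^{\sigma^2/2}\int b\cdot\nabla u_0>0,\qquad\limsup\|z\|_\kappa\le C .$$

Thus $\|u-\bar u\|_\kappa^2\ge2c_2$ for large $N_2$, with $c_2>0$ independent of $l_0$.

*Conclusion.* By (4) and (11),

$$\Big|E\int f(w-\bar u)\Big|=|\langle u,w-\bar u\rangle_\kappa|\le c_2$$

when $N_1\le cl_0^{-d}$ and $N_2$ is large. The last identity in (10) then gives $E\int f(u-w)\ge c_2$. Hence $(E\|u-w\|^2)^{1/2}\ge c_2/\|f\|$. ∎
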